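# Value Iteration Is a Contraction for Smooth Uniformly Parabolic Equations: Dimension-Free Learning of Fully Nonlinear Black-Box PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value iteration solves a fully nonlinear parabolic partial differential equation (PDE) through a sequence of Feynman–Kac regressions, and it applies when the equation is accessible only through a simulator. Existing guarantees assume a contraction property that has been verified only for small perturbations of linear equations. We determine exactly when contraction holds on bounded classes of smooth functions. The optimal contraction factor is a pointwise spectral radius, and a relaxed iteration contracts if and only if the equation is uniformly parabolic. No smallness, convexity or Cordes condition is needed, and the constants do not depend on the dimension. The contraction holds in a weighted $L^2$ norm of function values alone, although each iteration differentiates twice. As a consequence, such equations can be learned at the rate of ordinary regression. With $B$ independent trajectories and a finite class $\mathcal H$ of smooth candidates, the squared error is at most a dimension-free multiple of $\log|\mathcal H|/B$ plus the squared error of approximating the solution itself. This rate is optimal, and bounds for the gradient and Hessian follow without derivative labels.

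**Keywords:** fully nonlinear PDEs, value iteration, model-free methods, Cordes condition, sample complexity

## 1 Introduction

Fully nonlinear parabolic equations describe control problems and games in which the volatility is controlled. In many applications the dimension is high and the dynamics can only be simulated. Value iteration, also called Picard iteration, suits this situation. It freezes the nonlinear term at the current approximation and solves the resulting linear equation by regression on simulated trajectories.

Jia, Ouyang, Pham and Zhou (2026) developed this approach for black-box equations. They fit separate networks to the value, gradient and Hessian, using zeroth-order estimators as derivative labels. Their analysis assumes that the iteration is a contraction. They verify this for stationary Langevin dynamics when $12L_h^2<1$, where $L_h$ is the Lipschitz constant of the nonlinearity in the Frobenius norm of the Hessian. They leave necessary and sufficient conditions open.

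Smallness in the Frobenius norm is restrictive. A controller who acts on all $d$ coordinates may change each variance only by $O(d^{-1/2})$. Even the fully nonlinear benchmark of that paper violates the contraction assumption (Section 2.2). It is therefore natural to ask whether value iteration is a general method for fully nonlinear equations or only a perturbative one.

We show that it is general, provided that the iterates stay in a bounded class of smooth functions and the derivatives passed to the nonlinearity are those of the value approximation. Our main contributions are the following.

- We identify the optimal contraction factor (Theorem 1). Let $a$ be the diffusion matrix of the simulator and $f_H$ the derivative of the nonlinearity in the Hessian. Plain value iteration contracts if and only if the eigenvalues of $I+a^{-1}f_H$ stay in a compact subset of $(0,2)$. Some relaxed iteration contracts if and only if they are bounded below by a positive number. The estimate involves function values only and is independent of $d$.

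- We deduce geometric convergence of least-squares value iteration over convex classes, from any initial guess in the class (Theorem 4). The class has to approximate only the solution, and only in $L^2$. It need not approximate the intermediate targets.

- We prove oracle inequalities with the rates of regression (Theorem 5), and a matching lower bound for the fast rate (Proposition 8). For networks, $B$ queries to a weak simulator give a statistical error of order $B^{-1/2}$ for the value and $B^{-1/4}$ for the Hessian, up to logarithms. The Hessian rate approaches $B^{-1/2}$ with more smoothness. The rates of Jia et al. (2026) are $B^{-1/8}$ with a weak simulator and $B^{-1/4}$ with a strong one.

- We cover entropy-regularized Bellman equations with unknown controlled diffusion, where the nonlinearity itself cannot be evaluated (Corollary 9).

Our hypotheses differ from those of Jia et al. (2026) in other respects. Like them, we assume smoothness, and we require it of the solution. We also assume uniform ellipticity and, except in Proposition 3, a bounded drift and a widely spread sampling law. Section 6.3 shows that some condition on the sampling law is needed.

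### Related Literature

Deep Picard iteration was introduced by Han et al. (2026), and the value loss is that of Jia and Zhou (2022). Frobenius smallness is a condition of Cordes type; see Smears and Süli (2016). Mou (2025) studies the statistical benefits of ellipticity for linear equations.

The closest analytic work is Long and Zhao (2026). They find optimal constants in weighted Hessian estimates under diffusion marginals, and obtain contraction for small Hessian perturbations. They also linearize along secants in regular classes to prove stability of the PDE residual, which Zhao and Long (2026) apply to residual methods. We use the same secant linearization. Our conclusions concern the iteration itself, hold in a norm without derivatives, and are uniform in the dimension.

Several ingredients are classical. Comparing two second-order operators by integration by parts goes back to the acute-angle inequalities of Sobolevskii (1957) and Ladyzhenskaya; see Ladyzhenskaya and Ural'tseva (1968). Combining boundedness in a high norm with contraction in a low norm is standard for quasilinear equations (Majda, 1984). Relaxation is used as in Zarantonello (1960), and projection as in Tsitsiklis and Van Roy (1997). Our second algorithm uses the multiplicative update of Cesa-Bianchi et al. (2007) with the excess losses of Gaillard et al. (2014). Wintenberger (2017) obtains fast statistical rates from updates of this kind.

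Section 2 describes the problem, and Section 3 states the contraction theorem. Sections 4 and 5 present and analyze the algorithms. Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

## 2 Problem Description and Preliminaries

Let $\mathbb X$ be $\mathbb R^d$ or the torus $(\mathbb R/2\pi\mathbb Z)^d$, and let $Q=[0,T]\times\mathbb X$. We consider
$$
\partial_t v+\mathcal Lv+f[v]=0,\qquad v(T,\cdot)=g, \tag{2.1}
$$
where
$$
\mathcal L=a(t,x):\nabla^2+b(t,x)\cdot\nabla,\qquad f[v]=f(t,x,Jv),\qquad Jv=(v,\nabla v,\nabla^2v).
$$
Here $c:H=\operatorname{tr}(cH)$, and $|\cdot|$ is the Euclidean or Frobenius norm. The functions $f$ and $g$ can be evaluated pointwise. The coefficients $a$ and $b$ are unknown, and we use only the weaker of the two simulators of Jia et al. (2026).

**Condition 1 (Weak simulator).** A query $(t,x)$ returns a path $X^{t,x}$ of the diffusion with generator $\mathcal L$ started at $(t,x)$. Different queries use independent noise.

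### 2.1 Value Iteration and Its Relaxation

Define
$$
\mathcal SV(t,x)=\mathbb E\Big[g(X_T^{t,x})+\int_t^T f[V](s,X_s^{t,x})\,ds\Big],\qquad \mathcal S_\omega V=(1-\omega)V+\omega\mathcal SV,
$$
for $\omega\in(0,1]$. By Itô's formula, a classical solution of (2.1) with bounded derivatives is a fixed point of every $\mathcal S_\omega$.

### 2.2 How Restrictive Is Contraction on Triplets?

Assumption 2 of Jia et al. (2026) asks for contraction on triplets $(V,G,H)$ whose components are unrelated. Their fully nonlinear benchmark has
$$
\mathcal L=\tfrac12\Delta,\qquad f=\tfrac14\sum_{i=1}^d|H_{ii}|-h(t,x). \tag{2.2}
$$
Take the triplets $(0,0,2I)$ and $(0,0,(2+\phi)I)$ with $\phi=k^{-4}\cos(kx_1)$. Their Hessian components differ by $\sqrt d\,|\phi|$ in norm. The Hessians of their images differ by
$$
\tfrac d2\big(1-e^{-k^2(T-t)/2}\big)|\phi|.
$$
Letting $k\to\infty$ shows that the Lipschitz constant is at least $\sqrt d/2$. The assumption thus fails for $d\ge4$, even on a bounded set of $C^4$ triplets.

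The perturbation $\phi I$ is not the Hessian of any function. We therefore restrict attention to triplets of the form $JV$.

### 2.3 Smoothness and Sampling

Let $E$ be a finite-dimensional normed space and $\phi:Q\to E$. The *nuclear norm* $|\nabla^k\phi|_*$ at a point is the infimum of $\sum_i|y_i|_E$ over finite representations
$$
\nabla^k\phi=\sum_i e_i^1\otimes\cdots\otimes e_i^k\otimes y_i,
$$
with unit vectors $e_i^l\in\mathbb R^d$ and $y_i\in E$. For scalar $\phi$ and $k=2$, this is the trace norm. Set
$$
N(\phi)=\sup_Q\big(|\phi|_E+|\partial_t\phi|_E+|\nabla\phi|_*+|\nabla^2\phi|_*\big),
$$
where all the derivatives are required to be continuous. The product and chain rules bound these norms with no factor of $d$.

Vectors carry the Euclidean norm, and coefficient matrices carry the *operator* norm. The space $\mathbb J$ of jets $j=(y,z,H)$ carries the norm $|j|_{\mathbb J}=|y|+|z|+|H|_*$. Multilinear forms on $\mathbb J$ carry the induced norm, so
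$$
|D_jf|=\max\{|f_y|,\,|f_z|,\,|f_H|_{\rm op}\}.
$$
Fix $1\le M\le K$, and let $\mathcal V_M=\{V:N(JV)<M\}$. Its elements have four bounded spatial derivatives.

**Assumption 1.**

(i) $a\ge K^{-1}I$, $N(a)\le K$ and $N(b)\le K$.

(ii) The functions $f,g$ are continuous and $|g|\le K$. For $|j|_{\mathbb J}\le M$, we have $|f|\le K$ and $N(D_j^kf(\cdot,\cdot,j))\le K$ for $k=1,2,3$. These derivatives are jointly continuous in $(t,x,j)$.

The Frobenius norm of $f_H$, and its variation, may be of order $\sqrt d$.

**Assumption 2.** The sampling density $\pi$ is positive and $C^2$, with $|\nabla\log\pi|+|\nabla^2\log\pi|_*\le K$.

The user chooses $\pi$. On the torus one can take the uniform law. On $\mathbb R^d$, the assumption holds with $K=2$ for
$$
\pi(x)\propto\exp\big(-\sqrt{d^2+|x|^2}\big). \tag{2.3}
$$
Let $\nu_\beta$ be the probability measure on $Q$ proportional to $e^{\beta t}\pi(x)\,dt\,dx$, and let $\|\cdot\|_\beta$ be the norm of $L^2(\nu_\beta)$. It agrees with $\|\cdot\|_0$ up to a factor $e^{\beta T/2}$.

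## 3 The Contraction Property

Let $\mathcal V\subset\mathcal V_M$ be convex. Let $\underline\lambda$ and $\overline\lambda$ be the infimum and supremum of the eigenvalues of
$$
I+a(t,x)^{-1}f_H(t,x,JV(t,x))
$$
over $(t,x)\in Q$ and $V\in\mathcal V$. These eigenvalues are real. The equation is uniformly parabolic on $\mathcal V$ exactly when $\underline\lambda>0$. Define
$$
\rho_\omega=\max\{1-\omega,\ |1-\omega\underline\lambda|,\ |1-\omega\overline\lambda|\},\qquad
\gamma_{\beta,\omega}=\sup_{V\ne V'\in\mathcal V}\frac{\|\mathcal S_\omega V-\mathcal S_\omega V'\|_\beta}{\|V-V'\|_\beta}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a constant $C_K$, polynomial in $K$ and independent of $d$ and $T$, such that the following hold for all $\omega\in(0,1]$.*

*(a) If $\beta\ge C_K$, then $\gamma_{\beta,\omega}^2\le\rho_\omega^2+C_K\beta^{-1/2}$.*

*(b) If $\mathcal V=\mathcal V_M$, then $\gamma_{\beta,\omega}\ge\rho_\omega$ for every $\beta\ge0$.*

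The two parts give the following characterization.

**Corollary 2.** *Under the same assumptions, let $\mathcal V=\mathcal V_M$. Then $\gamma_{\beta,1}<1$ for some $\beta$ if and only if $0<\underline\lambda\le\overline\lambda<2$. Moreover, $\gamma_{\beta,\omega}<1$ for some $\beta$ and $\omega$ if and only if the equation is uniformly parabolic on $\mathcal V$.*

Here contraction means a Lipschitz constant below one. The map $\mathcal S_\omega$ need not preserve $\mathcal V$; the learning step returns the iterate to the class.

The proof rests on two observations. First, on a smooth class, $f[V]-f[V']$ is a linear operator with regular coefficients applied to $V-V'$. Duality moves its two derivatives onto the solution of an adjoint equation. Second, the identity
$$
\int(\operatorname{div}Y)^2\,dx=\int\operatorname{tr}(\nabla Y\,\nabla Y)\,dx \tag{3.1}
$$
for vector fields $Y\in H^1$ bounds that operator through the operator norm of its leading coefficient. A pointwise estimate would require the Frobenius norm.

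The second observation also applies in the setting and norm of Jia et al. (2026, Appendix A), where the drift may be unbounded. Write
$$
\|w\|_{\beta,\rm mix}^2=\beta\|w\|_\beta^2+\beta\|\nabla w\|_\beta^2+\|\nabla^2w\|_\beta^2.
$$

**Proposition 3.** *Let $\mathcal L=\Delta-\nabla h\cdot\nabla$ on $\mathbb R^d$, with $h$ smooth, $|\nabla^2h|_*\le\kappa$, and stationary probability density $\pi\propto e^{-h}$. Suppose Assumption 1(ii) holds. For $\beta\ge4(1+\kappa)$ and $V,V'\in\mathcal V$,*
$$
\|\mathcal SV-\mathcal SV'\|_{\beta,\rm mix}\le\Big(\rho_1+C_K\sqrt{(1+\kappa)/\beta}\Big)\|V-V'\|_{\beta,\rm mix}.
$$

In this case $\rho_1=\sup|f_H|_{\rm op}$. On smooth triplets of the form $JV$, the condition $12L_h^2<1$ can thus be replaced by $\sup|f_H|_{\rm op}<1$.

## 4 Two Learning Algorithms

Given $V$ and $(t,x)$, query the simulator once, draw $s$ uniformly from $[t,T]$, and set
$$
R^{t,x}(V)=g(X_T^{t,x})+(T-t)\,f[V](s,X_s^{t,x}). \tag{4.1}
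$$
This label has mean $\mathcal SV(t,x)$ and is bounded by $K(1+T)$. It involves no bandwidth and no time grid. The derivatives in $f[V]$ are obtained by differentiating $V$.

**Algorithm 1 (Least-squares value iteration).** Take a convex class $\mathcal H\subset\mathcal V$ and $V_0\in\mathcal H$. For $n=1,2,\dots$:

1. Draw a batch of points $(t,x)$ from $\nu_\beta$.
2. Give each point the label $(1-\omega)V_{n-1}(t,x)+\omega R^{t,x}(V_{n-1})$.
3. Fit $V_n\in\mathcal H$ to these labels by least squares.

The second algorithm allows a nonconvex class and uses one trajectory per iteration.

**Algorithm 2 (Value iteration with multiplicative weights).** Take a finite class $\mathcal H\subset\mathcal V$, a step size $\eta$, and uniform weights $q_1$ on $\mathcal H$. For $n=1,\dots,B$:

1. Set $V_n=\sum_{U\in\mathcal H}q_n(U)\,U$.
2. Draw $(t_n,x_n)$ from $\nu_\beta$ and compute $R_n=R^{t_n,x_n}(V_n)$.
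3. Set $q_{n+1}(U)=q_n(U)(1+\eta\xi_n(U))$, where
$$
\xi_n(U)=\big(R_n-V_n(t_n,x_n)\big)\big(U(t_n,x_n)-V_n(t_n,x_n)\big).
$$

Return $\bar V=B^{-1}\sum_{n=1}^BV_n$.

The weights continue to sum to one, because $\sum_Uq_n(U)\xi_n(U)=0$.

## 5 Convergence Analysis

**Assumption 3.** We have $\underline\lambda\ge1/K$, and (2.1) has a solution $v^*\in\mathcal V$.

Since $\overline\lambda\le1+K^2$, the choice $\omega=1/(1+K^2)$ gives $\rho_\omega\le1-\omega/K$. Theorem 1 then provides a $\beta$, polynomial in $K$, such that
$$
\gamma_{\beta,\omega}\le1-\frac{\omega}{2K}. \tag{5.1}
$$

### 5.1 Approximate Value Iteration

Let $E_n^2$ be the excess population loss of the $n$-th regression:
$$
E_n^2=\|V_n-\mathcal S_\omega V_{n-1}\|_\beta^2-\inf_{U\in\mathcal H}\|U-\mathcal S_\omega V_{n-1}\|_\beta^2.
$$
It consists of the statistical and optimization errors. It vanishes for an exact population fit, however poorly $\mathcal H$ approximates the target.

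**Theorem 4.** *Suppose Assumptions 1–3 hold. Choose $\beta,\omega$ with $\gamma:=\gamma_{\beta,\omega}<1$, for instance as in (5.1). Then Algorithm 1 satisfies*
$$
\|V_n-v^*\|_\beta\le\gamma^n\|V_0-v^*\|_\beta+\frac{\inf_{U\in\mathcal H}\|U-v^*\|_\beta}{1-\gamma}+\sum_{k=1}^n\gamma^{n-k}E_k.
$$

The first term falls below $\varepsilon$ after $O(\log(1/\varepsilon))$ iterations, uniformly in $d$.

### 5.2 Sample Complexity

From now on, fix $\beta$ as in (5.1), and let
$$
D=K(2+T),\qquad \eta_0=\frac1{32KD^2},\qquad L_\delta=\log\frac{|\mathcal H|^2}{\delta}.
$$
We allow inexact labels. We require only that $|R_n|\le K(1+T)$ and that the mean of $R_n$, given the past and $(t_n,x_n)$, is within $\zeta$ of $\mathcal SV_n(t_n,x_n)$. For (4.1), $\zeta=0$.

**Theorem 5.** *Suppose Assumptions 1–3 hold, and let $0<\delta<1$. There is a constant $C$, depending only on $K$ and $T$, such that each of the following holds for Algorithm 2 with probability at least $1-\delta$.*

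*(a) If $\eta=\eta_0$, then*
$$
\|\bar V-v^*\|_\beta^2\le C\Big(\min_{U\in\mathcal H}\|U-v^*\|_\beta^2+\frac{L_\delta}{B}+\zeta^2\Big).
$$

*(b) If $B\ge L_\delta$ and $\eta=\eta_0\sqrt{L_\delta/B}$, then*
$$
\|\bar V-v^*\|_\beta^2\le C\Big(\min_{U\in\operatorname{conv}\mathcal H}\|U-v^*\|_\beta^2+\sqrt{\frac{L_\delta}{B}}+\zeta^2\Big).
$$

With the labels (4.1), $B$ is the total number of simulator queries. The two rates are those of model selection and of convex aggregation over large dictionaries in regression (Tsybakov, 2003). There is no optimization error, and the algorithm uses $O(B|\mathcal H|)$ evaluations of candidates and their derivatives. In particular, part (b) trains the output layer over a fixed set of features in polynomial time.

Derivative errors follow by interpolation, again without dependence on $d$.

**Proposition 6.** *Suppose Assumption 2 holds. Let $s\ge3$ be an integer, and suppose $|\nabla^kw|_*\le2K$ for $0\le k\le s$. Then*
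$$
\|\nabla w\|_\beta\le C\|w\|_\beta^{1-1/s},\qquad\|\nabla^2w\|_\beta\le C\|w\|_\beta^{1-2/s},
$$
*where $C$ depends only on $K$ and $s$. In particular, this applies with $s=4$ to $w=V-v^*$ for every $V\in\mathcal V$.*

We now specialize to networks on $\mathbb R^d$. Let $\mathcal N$ be a class of scalar multilayer perceptrons with input $(t,x)$, $p$ parameters, and activation $\varrho\in C_b^s$ with $s\ge4$. Let $r$ bound the biases, the Euclidean norm of each row of the first weight matrix, and the $\ell^1$ norm of each later row.

By induction on the layers, $N(JV)$ and $|\nabla^kV|_*$ for $k\le s$ are bounded on $\mathcal N$ in terms of $r,\varrho,s$ and the depth. The bound involves neither $d$ nor the widths.

**Corollary 7.** *Suppose Assumptions 1–3 hold with $\pi$ as in (2.3), and $\mathcal N\subset\mathcal V$. Run Algorithm 2 with $\eta=\eta_0$ and the labels (4.1) on a suitable finite subset of $\mathcal N$. With probability at least $1-\delta$,*
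$$
\|\bar V-v^*\|_\beta^2\le C\Big(\inf_{U\in\mathcal N}\|U-v^*\|_\beta^2+\frac{p\log(pB)+\log(1/\delta)}{B}\Big).
$$
*The constant depends only on $K,T,r,\varrho$ and the depth.*

*Suppose in addition that $v^*=\int\varrho(w\cdot(t,x)+c)\,\mu(dw,dc)$, where $\mu$ has total variation at most $r$ and is supported on $\{|w|\le r,|c|\le r\}$. For $0<\varepsilon\le1/2$, one hidden layer of width $O(\varepsilon^{-2})$ then gives error at most $\varepsilon$ with $O\big(d\,\varepsilon^{-4}\log\frac{d}{\varepsilon\delta}\big)$ queries.*

This corollary bounds the number of queries, not the running time. The next result shows that the rate in Theorem 5(a) cannot be improved, even for linear equations.

**Proposition 8.** *There are absolute constants $K,c>0$ with the following property. For each $d\ge5$, there are $d-1$ equations on the torus, with $T=1$ and uniform $\pi$, that satisfy Assumptions 1–3. Let $\mathcal H$ be the set of their solutions. For any estimator $\hat V$ using $B$ adaptive queries to the weak simulator, one of these equations has*
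$$
\mathbb P\Big(\|\hat V-v^*\|_0^2\ge c\min\Big\{1,\frac{\log|\mathcal H|}{B}\Big\}\Big)\ge\frac14.
$$

## 6 Examples

### 6.1 The Fully Nonlinear Benchmark

In (2.2), replace the absolute value by a smooth function $\varphi$ with $\varphi(0)=0$, $|\varphi'|\le1$, and bounded second and third derivatives. Choose $h$ so that the solution is still $v^*=\sum_jc_j\sin(t+w^j\cdot x)$.

Since $\sum_i|H_{ii}|\le|H|_*$, Assumptions 1 and 3 hold with $K$ depending only on $\varphi$, the $|c_j|$ and the $|w^j|$. Also $\rho_1\le1/2$. Plain value iteration therefore contracts with any prescribed factor above $1/2$, using the same $\beta$ in every dimension.

### 6.2 Bellman Equations with Unknown Controlled Diffusion

Let $\mathcal U$ be a finite set of actions. Action $\alpha$ has a time-homogeneous generator $\mathcal L^\alpha$ with coefficients $a_\alpha,b_\alpha$, and an observable reward $r_\alpha$. Assume $a_\alpha\ge K_0^{-1}I$ and $N(a_\alpha),N(b_\alpha),N(r_\alpha)\le K_0$. Entropy regularization at temperature $\tau$, as in Wang et al. (2020), leads to
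$$
\partial_tv+\tau\log\Big(\frac1{|\mathcal U|}\sum_{\alpha\in\mathcal U}e^{(\mathcal L^\alpha v+r_\alpha)/\tau}\Big)=0,\qquad v(T,\cdot)=g. \tag{6.1}
$$

This has the form (2.1), with $\mathcal L$ the generator of any fixed action. The matrix $a+f_H$ is a convex combination of the $a_\alpha$. If the solution lies in $\mathcal V_M$, then Assumptions 1 and 3 hold with $K$ depending only on $K_0,M,\tau$ and $|\mathcal U|$. The Frobenius distances between the $a_\alpha$ play no role.

Here $f$ cannot be evaluated, a case that Jia et al. (2026, Section 7) exclude. It can, however, be estimated from short trajectories.

**Corollary 9.** *Suppose (6.1) has a solution $v^*\in\mathcal V_M$, Assumption 2 holds, and each action has a weak simulator. Let $\mathcal H\subset\mathcal V_M$ be finite, $0<\delta\le1/2$ and $0<\varepsilon\le\min\{1,T\}$. Then $O(|\mathcal U|^2\varepsilon^{-5}L_\delta)$ queries suffice to produce $\bar V$ with*
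$$
\|\bar V-v^*\|_\beta\le C\Big(\min_{U\in\mathcal H}\|U-v^*\|_\beta+\varepsilon\Big)
$$
*with probability at least $1-\delta$. The constant depends only on $K$ and $T$.*

### 6.3 Why the Sampling Law Must Be Wide

Take $T=1$, $\mathcal L=\Delta$, $f=\frac12\operatorname{tr}H$, and let $\pi$ be standard Gaussian. Let $g$ be either $0$ or $\chi(|x|^2/d)$, where the smooth cutoff $\chi$ is supported in $[3.5,4.5]$ and equals one on $[3.6,4.4]$.

The solution is $\mathbb E\,g(x+\sqrt{3(1-t)}\,Z)$ with $Z$ standard Gaussian. It belongs to $\mathcal V_M$ for an absolute $M$. For $t\le0.1$ and $x\sim\pi$, the difference between the two solutions tends to one in probability as $d\to\infty$.

A simulated endpoint, however, has variance at most $3$ in each coordinate. It reaches the support of $g$ with probability at most $e^{-cd}$. Any method that evaluates $g$ only at such endpoints needs exponentially many queries.

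## 7 Concluding Remarks

On bounded classes of smooth functions, contraction of relaxed value iteration is equivalent to uniform parabolicity. Fully nonlinear black-box equations with smooth solutions can therefore be learned at the rate of regression, from a weak simulator and without derivative labels.

The results have limits. They do not cover nonlinearities with kinks, such as (2.2) before smoothing, or solutions that are not smooth. A dimension-free bound on the solution is assumed, not derived. Finally, passing from $\|\cdot\|_\beta$ to $\|\cdot\|_0$ costs a factor $e^{\beta T/2}$, so the constraint on the network weights matters quantitatively.

## Appendix A. Proof of Statements

### A.1 Proof of Theorem 1

In this subsection and the next, $C$ denotes a quantity bounded by an absolute polynomial in $K$. In this subsection, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $Q$. Let
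$$
\mathcal W=\{\psi:\ \psi,\partial_t\psi,\nabla\psi,\nabla^2\psi\in L^2(Q),\ \psi(0,\cdot)=0\}.
$$

We use two classical facts about linear parabolic operators whose leading coefficient is bounded, Lipschitz and uniformly positive definite. Their constants do not enter our estimates.

**(F1)** If the other coefficients and the source are bounded and Lipschitz, the terminal problem with zero data has a solution $u$ with $u,\partial_tu,\nabla u,\nabla^2u$ bounded and continuous (Krylov, 1996). By Itô's formula, $u$ is given by the Feynman–Kac formula.

**(F2)** If the other coefficients are bounded and measurable, the forward operator maps $\mathcal W$ onto $L^2(Q)$ (Krylov, 2008).

For a symmetric matrix field $c$, a vector field $e$ and a fixed $\xi\in\mathbb R^d$, we have
$$
|\operatorname{div}c|,\ |\operatorname{div}\operatorname{div}c|\le N(c),\qquad|\operatorname{div}e|\le N(e),\qquad|\nabla(c\xi)|\le N(c)|\xi|. \tag{A.1}
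$$
Indeed, if $\nabla c=\sum_ie_i\otimes c_i$, then $\operatorname{div}c=\sum_ic_ie_i$ and $\nabla(c\xi)=\sum_i(c_i\xi)e_i^\top$. The other two bounds follow in the same way.

For $\vartheta\in[0,1]$ and $\psi\in\mathcal W$, define
$$
\begin{aligned}
\mathcal E_{\vartheta,c}(\psi)={}&\vartheta^2\|(\partial_t+\tfrac\beta2)\psi\|^2+\vartheta\int_{\mathbb X}(c\nabla\psi\cdot\nabla\psi)(T,x)\,dx\\
&+\vartheta\beta\int_Qc\nabla\psi\cdot\nabla\psi+\int_Q\operatorname{tr}(c\,\nabla^2\psi\,c\,\nabla^2\psi),
\end{aligned}
$$
and write $\mathcal E=\mathcal E_{1,a}$.

**Lemma 10.** *Let $\beta\ge1$ and $\psi\in\mathcal W$.*

*(i) If $\vartheta\le\rho$ and $-\rho a\le c\le\rho a$, then $\mathcal E_{\vartheta,c}(\psi)\le\rho^2\mathcal E(\psi)$.*

*(ii) Let $\mathcal D\psi=\vartheta(\partial_t+\frac\beta2)\psi-\operatorname{div}(c\nabla\psi)+e\cdot\nabla\psi+r\psi$, where $N(c),|e|,|r|\le C$. Then*
$$
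\big|\,\|\mathcal D\psi\|^2-\mathcal E_{\vartheta,c}(\psi)\big|\le C\beta^{-1/2}\mathcal E(\psi).
$$

*Proof.* (i) For the first three terms, use $\vartheta^2\le\rho^2$ and $\vartheta c\le\rho^2a$. For the last, write $H=\nabla^2\psi$, $\hat c=a^{-1/2}ca^{-1/2}$ and $\hat H=a^{1/2}Ha^{1/2}$. Since $|\hat c|_{\rm op}\le\rho$,
$$
\operatorname{tr}(cHcH)=\operatorname{tr}(\hat c\hat H\hat c\hat H)\le|\hat c\hat H|^2\le\rho^2|\hat H|^2=\rho^2\operatorname{tr}(aHaH).
$$

(ii) Since $\psi(0,\cdot)=0$, we have $\langle\partial_t\psi,\psi\rangle\ge0$. Hence
$$
\mathcal E(\psi)\ge\tfrac14\beta^2\|\psi\|^2+K^{-1}\beta\|\nabla\psi\|^2+K^{-2}\|\nabla^2\psi\|^2. \tag{A.2}
$$
Let $\mathcal D_0$ be $\mathcal D$ without its last two terms. The cross term in $\|\mathcal D_0\psi\|^2$ is $\vartheta$ times
$$
-2\big\langle(\partial_t+\tfrac\beta2)\psi,\operatorname{div}(c\nabla\psi)\big\rangle
=\int_{\mathbb X}(c\nabla\psi\cdot\nabla\psi)(T,x)\,dx+\int_Q(\beta c-\partial_tc)\nabla\psi\cdot\nabla\psi.
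$$
This follows by integration by parts for smooth $\psi$, and by density on $\mathcal W\subset C([0,T];H^1)$.

Next apply (3.1), a consequence of Plancherel's theorem, to $Y=c\nabla\psi$. By (A.1), $\nabla Y=c\nabla^2\psi+Z$ with $|Z|\le C|\nabla\psi|$. Also $|c\nabla^2\psi|\le|c|_{\rm op}|\nabla^2\psi|$. Therefore
$$
\big|\,\|\mathcal D_0\psi\|^2-\mathcal E_{\vartheta,c}(\psi)\big|\le C\|\nabla\psi\|\big(\|\nabla\psi\|+\|\nabla^2\psi\|\big)\le C\beta^{-1/2}\mathcal E(\psi),
$$
by (A.2). Together with (i), applied with $\rho=\max\{1,KN(c)\}$, this gives $\|\mathcal D_0\psi\|^2\le C\mathcal E(\psi)$. Finally, (A.2) gives $\|(\mathcal D-\mathcal D_0)\psi\|\le C\beta^{-1/2}\mathcal E(\psi)^{1/2}$. Expanding the square proves the claim. ∎

**Step 1: Linearization along a secant.** Let $V\in\mathcal V_M$ and $\Phi=D_jf(t,x,JV)$. The chain rule and Assumption 1 give
$$
|\Phi|\le K,\qquad|\partial_t\Phi|,\ |\nabla\Phi|_*\le K+K^2,\qquad|\nabla^2\Phi|_*\le K+3K^2+K^3.
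$$
Hence $N(\Phi)\le10K^3$.

Now let $V,V'\in\mathcal V$ and $w=V-V'$. Average $D_jf$ over the segment from $V'$ to $V$, which lies in $\mathcal V$. This yields
$$
f[V]-f[V']=\mathcal Aw:=A:\nabla^2w+A_1\cdot\nabla w+A_0w,
$$
with
$$
N(A),N(A_1),N(A_0)\le10K^3,\qquad\underline\lambda\,a\le a+A\le\overline\lambda\,a. \tag{A.3}
$$
The function $\mathcal Aw$ is bounded and Lipschitz. By (F1), $u=\mathcal SV-\mathcal SV'$ has bounded derivatives and solves
$$
-(\partial_t+\mathcal L)u=\mathcal Aw,\qquad u(T,\cdot)=0.
$$

**Step 2: Duality.** Let $m$ be the square root of the density of $\nu_\beta$, so that $\|w\|_\beta=\|mw\|$. With $\ell=\frac12\log\pi$, we have $\partial_tm=\frac\beta2m$ and $\nabla m=m\nabla\ell$. Let $\mathcal L^*$ and $\mathcal A^*$ be the formal adjoints for Lebesgue measure, and define
$$
P\psi=m^{-1}(\partial_t-\mathcal L^*)(m\psi),\qquad P_\omega\psi=(1-\omega)P\psi+\omega\,m^{-1}\mathcal A^*(m\psi).
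$$

For $\psi\in\mathcal W$, the function $m\psi$, its time derivative and its first two spatial derivatives are integrable. We may therefore integrate by parts. Since $u(T,\cdot)=0$ and $\psi(0,\cdot)=0$,
$$
\langle mu,P\psi\rangle=\langle\mathcal Aw,m\psi\rangle=\langle w,\mathcal A^*(m\psi)\rangle.
$$
No terminal condition on $w$ is needed, because $\mathcal A$ contains no time derivative. It follows that
$$
\big\langle m(\mathcal S_\omega V-\mathcal S_\omega V'),P\psi\big\rangle=\langle mw,P_\omega\psi\rangle. \tag{A.4}
$$

For a symmetric matrix field $c$ and a vector field $e$, direct calculation gives
$$
\begin{aligned}
m^{-1}\sum_{i,k}\partial_{ik}(c_{ik}m\psi)={}&\operatorname{div}(c\nabla\psi)+(\operatorname{div}c+2c\nabla\ell)\cdot\nabla\psi\\
&+\big(\operatorname{div}\operatorname{div}c+2\operatorname{div}c\cdot\nabla\ell+c:\nabla^2\ell+c\nabla\ell\cdot\nabla\ell\big)\psi,\\
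m^{-1}\operatorname{div}(em\psi)={}&e\cdot\nabla\psi+(\operatorname{div}e+e\cdot\nabla\ell)\psi.
\end{aligned}
$$
Note that $|c:\nabla^2\ell|\le|c|_{\rm op}|\nabla^2\ell|_*$. By (A.1), (A.3) and Assumption 2, both $P$ and $P_\omega$ have the form in Lemma 10(ii). Their principal coefficients $(\vartheta,c)$ are, respectively,
$$
(1,\,a)\qquad\text{and}\qquad\big(1-\omega,\ a-\omega(a+A)\big).
$$

**Step 3: The upper bound.** By (A.3), the second pair satisfies the hypothesis of Lemma 10(i) with $\rho=\rho_\omega$. Thus
$$
\|P_\omega\psi\|^2\le(\rho_\omega^2+C\beta^{-1/2})\,\mathcal E(\psi),\qquad\|P\psi\|^2\ge(1-C\beta^{-1/2})\,\mathcal E(\psi).
$$
We also have $\rho_\omega\le1+K^2$. For a suitable $C_K$ and all $\beta\ge C_K$, it follows that
$$
\|P_\omega\psi\|^2\le(\rho_\omega^2+C_K\beta^{-1/2})\|P\psi\|^2.
$$
By (F2), we can choose $\psi$ with $P\psi=m(\mathcal S_\omega V-\mathcal S_\omega V')$. Substituting in (A.4) and applying the Cauchy–Schwarz inequality proves (a).

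**Step 4: The lower bound.** Let $\mathcal V=\mathcal V_M$, and assume $\gamma=\gamma_{\beta,\omega}<\infty$. Fix $V\in\mathcal V_M$ and $w\in C_c^\infty((0,T)\times\mathbb X)$. For small $s$, we have $V+sw\in\mathcal V_M$.

Apply (A.4) to $V+sw$ and $V$, divide by $s$, and let $s\to0$. The secant coefficients converge uniformly to $D_jf(t,x,JV)$, so the term $\langle\mathcal Aw,m\psi\rangle$ converges. With $P_\omega$ built from the limiting coefficients, we obtain
$$
|\langle mw,P_\omega\psi\rangle|\le\gamma\|mw\|\,\|P\psi\|.
$$
The functions $mw$ are dense in $L^2(Q)$. Hence $\|P_\omega\psi\|\le\gamma\|P\psi\|$. This extends to complex $\psi$, since the coefficients are real.

Take $\psi=\chi e^{ik\xi\cdot x}$, where $\chi$ is smooth and supported in a small interior ball. Dividing by $k^2$ and letting $k\to\infty$ gives
$$
\big\|\chi\,\xi^\top\big(a-\omega(a+f_H)\big)\xi\big\|\le\gamma\,\|\chi\,\xi^\top a\xi\|.
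$$
Shrinking the support of $\chi$ gives the same inequality pointwise. Since $\xi$ and $V$ are arbitrary, $|1-\omega\underline\lambda|$ and $|1-\omega\overline\lambda|$ are at most $\gamma$. Taking $\psi=\chi e^{ikt}$ and dividing by $k$ gives $1-\omega\le\gamma$. This proves (b). ∎

### A.2 Proof of Proposition 3

In $L^2(\pi)$, the adjoint of $\partial_i$ is $\partial_i^*=-\partial_i+\partial_ih$, and $\partial_k\partial_i^*-\partial_i^*\partial_k=\partial_{ik}h$. For a smooth compactly supported vector field $Y$, this gives
$$
\begin{aligned}
\|\operatorname{div}Y\|_\pi^2&=\sum_{i,k}\langle\partial_k^*Y_i,\partial_i^*Y_k\rangle_\pi-\int Y^\top\nabla^2h\,Y\,d\pi,\\
\sum_{i,k}\|\partial_k^*Y_i\|_\pi^2&=\|\nabla Y\|_\pi^2+\int\Delta h\,|Y|^2\,d\pi.
\end{aligned}
$$
By the Cauchy–Schwarz inequality,
$$
\|\operatorname{div}Y\|_\pi^2\le\|\nabla Y\|_\pi^2+2\kappa\|Y\|_\pi^2.
$$
This extends to $Y\in C_b^1$ by approximation. Let $w$ and $\mathcal A$ be as in Step 1 above, and take $Y=A\nabla w$. Since $|A|_{\rm op}\le\rho_1$, (A.1) yields
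$$
\|\mathcal Aw\|_\beta\le\rho_1\|\nabla^2w\|_\beta+C\sqrt{1+\kappa}\,\big(\|w\|_\beta+\|\nabla w\|_\beta\big). \tag{A.5}
$$

The operator $-\mathcal L$ is nonnegative and self-adjoint in $L^2(\pi)$, with core $C_c^\infty$. The difference $u=\mathcal SV-\mathcal SV'$ equals $\int_t^Te^{(s-t)\mathcal L}\mathcal Aw(s)\,ds$. The spectral theorem and Young's convolution inequality in time give
$$
\tfrac14\beta^2\|u\|_\beta^2+\beta\|\nabla u\|_\beta^2+\|\mathcal Lu\|_\beta^2=\|(\tfrac\beta2-\mathcal L)u\|_\beta^2\le\|\mathcal Aw\|_\beta^2.
$$
Bochner's identity gives $\|\mathcal Lu\|_\beta^2\ge\|\nabla^2u\|_\beta^2-\kappa\|\nabla u\|_\beta^2$. Since $\beta\ge4$, we obtain
$$
(1-\kappa/\beta)\|u\|_{\beta,\rm mix}^2\le\|\mathcal Aw\|_\beta^2.
$$
Combining this with (A.5) and $\kappa/\beta\le1/4$ proves the result. ∎

### A.3 Proof of Theorem 4

Let $\Pi$ be the projection onto the closure of $\mathcal H$ in $L^2(\nu_\beta)$. By convexity, $\Pi$ is nonexpansive and
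$$
\|U-\Pi\phi\|_\beta^2\le\|U-\phi\|_\beta^2-\|\Pi\phi-\phi\|_\beta^2\qquad(U\in\mathcal H).
$$
Hence $\|V_n-\Pi\mathcal S_\omega V_{n-1}\|_\beta\le E_n$. Since $\mathcal S_\omega v^*=v^*$,
$$
\|V_n-v^*\|_\beta\le E_n+\gamma\|V_{n-1}-v^*\|_\beta+\|\Pi v^*-v^*\|_\beta.
$$
Iterating proves the theorem. ∎

### A.4 Proof of Theorem 5

**Monotonicity.** Let $\omega$ be as in (5.1). For $V\in\mathcal V$,
$$
V-\mathcal SV=\omega^{-1}\big[(V-v^*)-(\mathcal S_\omega V-\mathcal S_\omega v^*)\big].
$$
With $\mu=1/(2K)$, it follows that
$$
\langle V-\mathcal SV,V-v^*\rangle_\beta\ge\mu\|V-v^*\|_\beta^2,\qquad\|V-\mathcal SV\|_\beta\le2\omega^{-1}\|V-v^*\|_\beta. \tag{A.6}
$$

We have $|R_n-V_n(t_n,x_n)|\le D$ and $|\xi_n|\le2KD$. Thus $|\eta\xi_n|\le1/2$, the weights stay positive, and $V_n\in\mathcal V$.

Let $\mathbb E_n$ denote expectation given the first $n-1$ rounds. Put $e_n=\|V_n-v^*\|_\beta$ and $e_U=\|U-v^*\|_\beta$. For $U\in\operatorname{conv}\mathcal H$, (A.6) and Young's inequality give
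$$
\begin{aligned}
\mathbb E_n\xi_n(U)&\ge\langle V_n-\mathcal SV_n,V_n-U\rangle_\beta-\zeta(e_n+e_U)\\
&\ge\tfrac34\mu e_n^2-C(e_U^2+\zeta^2).
\end{aligned} \tag{A.7}
$$
We also have
$$
\mathbb E_n\xi_n(U)^2\le2D^2(e_n^2+e_U^2). \tag{A.8}
$$

**A supermartingale.** For $U\in\mathcal H$, let
$$
S_n(U)=\sum_{k\le n}\mathbb E_k\big[\eta\xi_k(U)-2\eta^2\xi_k(U)^2\big].
$$
Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$, the process $e^{S_n(U)}/q_{n+1}(U)$ is a supermartingale. It starts at $|\mathcal H|$, and $q_{B+1}(U)\le1$. Therefore $\mathbb Ee^{S_B(U)}\le|\mathcal H|$. Markov's inequality and a union bound show that, with probability at least $1-\delta$,
$$
S_B(U)\le L_\delta\qquad\text{for all }U\in\mathcal H. \tag{A.9}
$$

**Part (a).** We have $4\eta_0D^2=\mu/4$. By (A.7)–(A.9), for every $U\in\mathcal H$,
$$
\frac\mu2\sum_{n\le B}e_n^2\le\frac{L_\delta}{\eta_0}+CB(e_U^2+\zeta^2).
$$
The claim follows from $\|\bar V-v^*\|_\beta^2\le B^{-1}\sum_ne_n^2$.

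**Part (b).** By (A.9),
$$
\sum_{n\le B}\mathbb E_n\xi_n(U)\le\frac{L_\delta}\eta+8K^2D^2\eta B.
$$
The left side is affine in $U$, so the inequality extends to $\operatorname{conv}\mathcal H$. Insert (A.7) and the value of $\eta$, and conclude as in (a). ∎

### A.5 Proof of Proposition 6

Let $x_{2i}=\|\Delta^iw\|_\beta$ and $x_{2i+1}=\|\nabla\Delta^iw\|_\beta$. Contracting indices does not increase the nuclear norm, so $x_k\le2K$ for $k\le s$. One integration by parts against $\pi$ gives
$$
x_k^2\le x_{k-1}(x_{k+1}+Kx_k),\qquad1\le k<s.
$$
Hence $y_k=\max_{i\le k}x_i$ satisfies $y_k^2\le(1+K)y_{k-1}y_{k+1}$. We may assume $y_0>0$. The sequence $\log y_k+\frac12k^2\log(1+K)$ is then convex, so
$$
y_k\le Cy_0^{1-k/s}y_s^{k/s}.
$$
This proves the gradient bound.

For the Hessian, take $m$ as in Section A.1. The functions $\nabla^2(mw)$ and $\Delta(mw)$ have the same norm in $L^2(Q)$. Expanding both and using Assumption 2 gives $\|\nabla^2w\|_\beta\le Cy_2$. ∎

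### A.6 Proof of Corollary 7

Induction on the layers gives
$$
|V_\theta(t,x)-V_{\theta'}(t,x)|\le Cp(1+|x|)\,|\theta-\theta'|_\infty.
$$
Under (2.3), $\int|x|^2\,d\pi\le Cd^2$, and we have $d\le p$. Thus $\mathcal N$ contains a $B^{-1/2}$-net $\mathcal H$ for $\|\cdot\|_\beta$ with $\log|\mathcal H|\le Cp\log(pB)$. Theorem 5(a) gives the first claim.

For the second, use Maurey's sampling argument, as in Barron (1993). Draw $k$ neurons independently from the normalized measure $|\mu|$, and give each the appropriate signed weight. The resulting network has mean $v^*$ and pointwise variance at most $r^2\|\varrho\|_\infty^2/k$. Some realization therefore has squared error at most $C/k$. Now take $k$ of order $\varepsilon^{-2}$, so that $p=O(d\varepsilon^{-2})$. ∎

### A.7 Proof of Proposition 8

Take $a=I$, $f=0$ and $g=\sin x_1$. For $j=2,\dots,d$ and $0<\kappa\le1$, let the drift be $b^j=\kappa\cos(x_j)\,e_1$. The solution $v^j$ is smooth and depends on only two spatial coordinates. The assumptions therefore hold with an absolute $K$.

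Let $\tau=1-t$ and $u^j=(e^{-\tau}-e^{-2\tau})\cos x_1\cos x_j$. The remainder $r^j=v^j-e^{-\tau}\sin x_1-\kappa u^j$ vanishes at $t=1$ and solves
$$
(\partial_t+\Delta+b^j\cdot\nabla)r^j=-\kappa^2\cos(x_j)\,\partial_1u^j.
$$
Hence $|r^j|\le\kappa^2$. The $u^j$ are orthogonal, so $\|u^i-u^j\|_0=c_0$ for $i\ne j$, with $c_0>0$ absolute. Choose
$$
\kappa=\min\big\{c_0/4,\ \sqrt{\log|\mathc H|/B}\big\},\qquad|\mathcal H|=d-1.
$$
Then $\|v^i-v^j\|_0\ge c_0\kappa/2$ for $i\neq j$. The equations depend on the budget $B$ only through $\kappa$.

By Girsanov's theorem, one trajectory has relative entropy at most $\kappa^2/4$ with respect to the driftless trajectory, from any starting point. By the chain rule, $B$ adaptive queries have relative entropy at most $B\kappa^2/4\le\frac14\log|\mathcal H|$. Evaluations of $f$ and $g$ carry no information about $j$.

By Fano's inequality, any test for a uniformly chosen $j$ errs with probability at least
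$$
1-\frac{\frac14\log|\mathcal H|+\log2}{\log|\mathcal H|}\ge\frac14.
$$
An estimate within distance less than $c_0\kappa/4$ of the solution would identify $j$. ∎

### A.8 Proof of Corollary 9

We must estimate $f[V_n]$ at the point $(s,y)$ used in (4.1). Let $\phi=V_n(s,\cdot)$. For each action $\alpha$, simulate $k=\lceil|\mathcal U|\varepsilon^{-3}\rceil$ independent paths from $y$, and estimate $\mathcal L^\alpha\phi(y)$ by the average of
$$
\varepsilon^{-1}\big(\phi(X_\varepsilon)-\phi(y)\big).
$$

By the product rule for nuclear norms, $|\nabla\phi|$, $|\mathcal L^\alpha\phi|$ and $|(\mathcal L^\alpha)^2\phi|$ are bounded in terms of $K$. Itô's formula shows that each average has bias at most $C\varepsilon$ and variance at most $C/(k\varepsilon)$. The expected maximum error over the actions is therefore at most $C\varepsilon$.

The nonlinearity is $2$-Lipschitz in $(\mathcal L^\alpha\phi(y))_\alpha$ for the maximum norm. Substitute the estimates and clip the result to $[-K,K]$. This gives admissible labels with $\zeta\le CT\varepsilon$.

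Apply Theorem 5(a) with $B=\lceil L_\delta\varepsilon^{-2}\rceil$. The total number of queries is $B(1+|\mathcal U|k)=O(|\mathcal U|^2\varepsilon^{-5}L_\delta)$. ∎
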